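\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\BD}{\mathbb{D}}
\newcommand{\BH}{\mathbb{H}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\gs}{\gamma^{\star}}
\newcommand{\gh}{\hat{\gamma}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\prf}{\emph{\textbf{Proof:}} }
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{Closed-Loop Deadbeat Robust MPC:\\ Near-Optimal Gain and Region of Attraction for Linear Systems with a Constraint Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
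\maketitle

\begin{abstract}
Schildbach's Deadbeat Robust Model Predictive Control (DRMPC) is recursively feasible and input-to-state stable (ISS) without a robust invariant set. Its conservatism is not quantified, however, and only its predictions are deadbeat. This paper introduces Staggered DRMPC, which also computes no invariant set. It applies to null-controllable linear systems with polytopic additive disturbances and compact convex constraints around the origin. Some causal controller must be able to meet these constraints with a margin from every state in the disturbance set. For every sufficiently small $\epsilon$, one controller is then recursively feasible on $1-O(\epsilon)$ times the maximal robust control invariant set. Its ISS gain is within a factor $1+\epsilon$ of the optimum over all nonlinear causal controllers. Its closed loop forgets the initial state and every disturbance exactly, after $O(1/\epsilon)$ steps. This memory is optimal in the worst case up to a constant factor. The optimization problems grow exponentially in a power of $1/\epsilon$. Yet for grids of uniformly bounded subsystems with local deadbeat responses, the effort at fixed $\epsilon$ is linear in the number of subsystems. On general networks of bounded degree, approximating the optimal gain to arbitrary fixed accuracy is NP-hard.
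\end{abstract}

\section{Introduction}\label{Sec:Intro}

Robust Model Predictive Control (RMPC) keeps a system within hard constraints despite bounded disturbances. Its two basic guarantees are recursive feasibility and input-to-state stability (ISS). They are usually derived from a robust invariant set, which is hard to compute in higher dimensions. Schildbach \cite{Sch23} obtained both guarantees without such a set. His Deadbeat RMPC (DRMPC) plans to cancel each disturbance within finitely many steps, and superimposes these plans.

The guarantees in \cite{Sch23} are qualitative. They compare neither the feasible set nor the ISS gain with what the plant permits. Moreover, the planned cancellation is revised in every step, so a disturbance may affect the closed loop forever. This paper strengthens the result in all three respects, for systems that have a constraint margin.

\subsection*{Literature Review}

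A first group of methods restricts the feedback policy. Tube-based RMPC \cite{Mayne05} and affine disturbance feedback \cite{Goulart06} rely on invariant sets. Nilpotent candidate policies \cite{RichardsHow06} and DRMPC avoid them, and DRMPC has since been adapted to large-scale \cite{Sch25} and parameter-varying systems \cite{SchAbbas25}. Parameterized tube MPC \cite{Rakovic12} optimizes over sums of vertex responses with a program of polynomial size. In \cite{Sch23,Sch25,Goulart06,Rakovic12}, a predicted input is a sum of terms that each depend on one past disturbance. Such \emph{separable} policies can be infeasible for a feasible plant (see Section \ref{Sec:Examples}). The implicit invariant sets of \cite{Anevlavis21} may also leave a gap to the maximal one.

A second group admits general policies. Minimax RMPC \cite{ScoMay98} uses a scenario tree with an invariant terminal set. Set iterations approximate the maximal robust control invariant set \cite{RunTab17} and the optimal peak-to-peak gain \cite{BlaSzn95,Shamma96}, for which nonlinear feedback can be necessary \cite{Stoorvogel95}. These methods manipulate sets in the full state space and produce static feedback laws.

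A third group designs the closed-loop response directly. System Level Synthesis yields responses that are finite in time and space \cite{Wang19}, with nonlinear \cite{Ho20,YuHo20} and predictive \cite{AmoAlonso22} versions. The loss due to localization has been analyzed for disturbance-free MPC, through a rank condition \cite{LiAmo23}, and for the unconstrained linear quadratic regulator \cite{ZhouMatias26}. Neither analysis covers hard constraints under adversarial disturbances.

\subsection*{Contributions}

Staggered DRMPC averages $M$ shrinking-horizon controllers that start in consecutive steps and have no terminal constraint. In each step the oldest one is dropped. This leaves a residual of order $1/M$, and a deadbeat input is applied only to that residual. In a network, the controllers are also staggered over overlapping clusters (see Section \ref{Sec:Method}).

The setting is a null-controllable system with polytopic disturbances and compact convex constraints that contain the origin in their interior. Let $\gs$ be the optimal gain, normalized such that $\gs\leq1$ is necessary for any admissible ISS controller, and suppose that $\gs<1$. For an explicit accuracy $\epsilon$ with $(1+\epsilon)\gs\leq1$, the following hold simultaneously (see Section \ref{Sec:Guarantees}):
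\begin{itemize}
\item Recursive feasibility holds on at least $1-\epsilon/(1-\gs)$ times the maximal robust control invariant set.
\item The ISS gain is at most $(1+\epsilon)\gs$.
\item The closed loop has a finite memory. For polytopic constraints, the offline version is also incrementally ISS.
\end{itemize}
For a single system, $\epsilon=c/M$ with a plant constant $c$. For grids with uniform local bounds and local deadbeat responses, the memory and the size of each problem are independent of the number of subsystems. If the disturbance set contains a ball around the origin, a variant retains the first two properties without a controllability assumption.

Section \ref{Sec:Examples} shows that a memory of order $c/\epsilon$ is necessary in the worst case, so the margin cannot be dropped. It also gives a plant on which no static law, including DRMPC, has a finite memory. Compactness, the interior point and the margin are requirements that \cite{Sch23} does not state.

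Several ingredients are borrowed. Scenario trees come from \cite{ScoMay98}, and superimposed deadbeat inputs from \cite{RichardsHow06,Sch23}. Null-controllability is used to absorb a small defect in \cite{RunTab17}, and responses are layered by disturbance size in \cite{YuHo20}. Averaging over overlapping subproblems is known from local algorithms for static linear programs \cite{Floreen08}.

\section{Background and Terminology}\label{Sec:Background}

\subsection{Basic Terminology and Notation}

The maximum norm and its induced matrix norm are written $\|\cdot\|$, and $\BB$ is the unit ball. For a compact convex set $\mathbb{S}$ containing the origin, the \textbf{gauge} is
\begin{equation*}
|z|_{\mathbb{S}}\triangleq\inf\{a\geq0\mid z\in a\mathbb{S}\}\;.
\end{equation*}
It is positively homogeneous and subadditive. The indicator of a statement is $\ind{\cdot}$. Maxima over time steps include only non-negative steps, and an empty maximum is zero.

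\subsection{Control System}

With $y_k\triangleq(x_k,u_k)$ and $F\triangleq[A\;\;B]$, the system is
\begin{equation}\label{Equ:System}
x_{k+1}=Ax_k+Bu_k+d_k=Fy_k+d_k\;.
\end{equation}
The state is measured, so $d_k$ is known in step $k+1$. The variables are distributed over the nodes $v\in V$ of a finite graph. The block $F_{vw}$ vanishes unless $w=v$ or $w$ is a neighbor of $v$, written $w\sim v$. The constraints and disturbances are
\begin{equation*}
y_k\in\BY\triangleq\prod_{v\in V}\BY_v\;,\qquad d_k\in\BD\triangleq\prod_{v\in V}\BD_v\;.
\end{equation*}
A subscript $S\subseteq V$ selects the components of the nodes in $S$. The unstructured system of \cite{Sch23} is the case of a single node, with $\BY=\mathbb{X}\times\mathbb{U}$.

\begin{assumption}[constraint sets]\label{Ass:Sets}
(a) Each $\BY_v$ is compact and convex, with $\BB\subseteq\BY_v\subseteq\kappa\BB$. (b) Each $\BD_v$ is a polytope with at most $p$ vertices and $0\in\BD_v$.
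\end{assumption}

If the origin is interior to $\BY$, then $\BB\subseteq\BY$ is achieved by scaling all variables by a common factor. This leaves $F$ unchanged.

\begin{assumption}[deadbeat response]\label{Ass:Deadbeat}
There are matrices $\Phi_j=\left[\begin{smallmatrix}Z_j\\W_j\end{smallmatrix}\right]$, $j=0,\dots,\nu-1$, such that
\begin{equation*}
Z_0=I\;,\quad Z_{j+1}=F\Phi_j\;,\quad Z_\nu=0\;,\quad\sum_{j=0}^{\nu-1}\|\Phi_j\|\leq g\;.
\end{equation*}
Their blocks vanish between nodes at a distance greater than $\varrho$.
\end{assumption}

Every null-controllable pair satisfies this for some constants, with $\nu$ at most the state dimension. The assumption is an actual restriction only when $\nu,\varrho,g$ are to be uniform over a family of networks. The response $\Phi_j$ need not respect any constraint. Fix $\phi\geq\max\{1,\|F\|\}$ and define $c\triangleq g\phi\kappa$.

\subsection{Benchmarks}

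A \textbf{controller} is any rule that selects $u_k$ as a function of $k$, $x_0$ and $d_0,\dots,d_{k-1}$. It may be nonlinear and centralized.

\begin{definition}[maximal set, optimal gain]\label{Def:Benchmark}
For $a\geq0$, let $\CC_a$ be the set of all $x_0$ from which some controller achieves $y_k\in a\BY$ for all $k$ and all disturbances in $\BD$. The \textbf{optimal gain} is $\gs\triangleq\inf\{a\geq0\mid\BD\subseteq\CC_a\}$.
\end{definition}

Thus $\CC_1$ is the maximal robust control invariant set. It contains the region of attraction of every RMPC scheme that guarantees the constraints. Neither $\CC_1$ nor $\gs$ is needed for the design.

\begin{remark}[meaning of $\gs$]\label{Rem:Gain}
Suppose a controller achieves $|y_k|_\BY\leq\gamma\max_{j<k}|d_j|_\BD$ from $x_0=0$. Then $y_0=0$ and $x_1=d_0$, so $\BD\subseteq\CC_\gamma$ and $\gamma\geq\gs$. Likewise, any ISS controller gives $x_1=d_0$ from $x_0=0$. If it satisfies the constraints, then $\gs\leq1$.
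\end{remark}

\begin{definition}[memory, range]
A closed loop has \textbf{memory} $L$ if $y_k$ is determined by $k$ and $d_{k-L},\dots,d_{k-1}$ for all $k\geq L$. It has \textbf{range} $R'$ if $y_{k,v}$ is determined by $k$ and the initial states and disturbances of the nodes within distance $R'$ of $v$.
\end{definition}

\subsection{Cluster Covers}

A \textbf{cover} is a finite family of \emph{clusters} $S\subseteq V$, with repetitions allowed, and weights $\omega_S>0$ such that
\begin{equation}\label{Equ:Cover}
\sum_{S\ni v}\omega_S=1\;,\qquad\sum_{S\ni v,\;S\not\ni w}\omega_S\leq\delta
\end{equation}
for all $v$ and all $w\sim v$. Let $b$ bound the number of nodes in a cluster, and let $R$ bound the distance between them.

The single cluster $S=V$ is always a cover, with $\delta=0$. For a $D$-dimensional box grid, take a tiling by cubes of side $\ell$ and its shifts by $(j,\dots,j)$, $j=0,\dots,\ell-1$. Give every non-empty piece the weight $1/\ell$. Each edge is cut by exactly one tiling, so
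\begin{equation}\label{Equ:Grid}
\delta=1/\ell\;,\qquad b=\ell^D\;,\qquad R=D(\ell-1)\;.
\end{equation}

\section{Staggered Deadbeat Robust MPC}\label{Sec:Method}

\subsection{Constraint Tightening}

Fix a cover and a horizon $M\geq1$, and set
\begin{equation}\label{Equ:Parameters}
\begin{aligned}
\zeta&\triangleq\phi\kappa\,(2\delta+1/M)\;,&\quad\epsilon&\triangleq g\zeta=c\,(2\delta+1/M)\;,\\
\theta&\triangleq1/(1+\epsilon)\;,&L&\triangleq M+\nu\;.
\end{aligned}
\end{equation}
The only tightening is the replacement of $\BY$ by $\theta\BY$.

\subsection{Local Optimization Problem}

For a cluster $S$, let $\bar S$ consist of $S$ and its neighbors. Let $F_S$ be the submatrix of $F$ with the rows of $S$ and the columns of $\bar S$. For a vector $\eta$ of states and inputs on $\bar S$, let $P_S\eta$ be its states on $S$. The vertices of $\BD_S$ are denoted by $d^{(i)}$.

A \textbf{plan} of length $N$ is a family $T=(\eta^\sigma)$ of such vectors, indexed by the words $\sigma$ of fewer than $N$ vertex indices. Its \emph{root} is $\eta^\emptyset$. Given a state $\xi$, a \emph{radius} $r\geq0$ and a \emph{level} $a\geq0$, the set $\CT_{S,N}(\xi,r,a)$ consists of the plans with
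\begin{subequations}\label{Equ:Plan}
\begin{align}
P_S\eta^\emptyset&=\xi\;,\\
P_S\eta^{\sigma i}&=F_S\eta^\sigma+r\,d^{(i)}\;,\\
\eta^\sigma&\in a\BY_{\bar S}
\end{align}
\end{subequations}
for all words that occur. There is no terminal constraint, and the states and inputs on $\bar S\setminus S$ are not subject to any dynamics. Hence \eqref{Equ:Plan} relaxes the true control problem.

\begin{lemma}[relaxation]\label{Lem:Relax}
If $x\in\CC_a$, then $\CT_{S,M}(x_S,1,a)\neq\emptyset$ for every cluster $S$.
\end{lemma}

\prf Take a controller that witnesses $x\in\CC_a$. For a word $\sigma$ of length $j$, apply the vertices listed in $\sigma$ as disturbances on $S$, and a fixed vertex of $\BD_w$ at each other node $w$. Let $\eta^\sigma$ be the resulting $y_{j,\bar S}$. These vectors satisfy \eqref{Equ:Plan}, because the rows of $F$ in $S$ involve only nodes in $\bar S$.\eop

In the design phase, compute
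\begin{equation}\label{Equ:GammaHat}
\gh\triangleq\max_{S,i}\;\min\bigl\{a\geq0\bigm|\CT_{S,M}(d^{(i)},1,a)\neq\emptyset\bigr\}
\end{equation}
and store plans $\hat T^{(i)}\in\CT_{S,M}(d^{(i)},1,\gh)$. The inner problems are convex. They are feasible for large $a$, and the minima are attained by compactness. Lemma \ref{Lem:Relax} gives
\begin{equation}\label{Equ:GammaLower}
\gh\leq\gs\;.
\end{equation}
The \textbf{feasible set} is
\begin{equation*}
\CX\triangleq\bigl\{x\bigm|\CT_{S,M}(x_S,1,\theta)\neq\emptyset\text{ for all clusters }S\bigr\}\;.
\end{equation*}

For each cluster, fix Lipschitz continuous barycentric coordinates $\lambda_i:\BD_S\to[0,1]$, so that $\sum_i\lambda_i(d)=1$ and $\sum_i\lambda_i(d)d^{(i)}=d$. A triangulation of $\BD_S$ without new vertices provides them. The convention $0/0=0$ is used below.

\begin{lemma}[plan update]\label{Lem:Update}
Let $T\in\CT_{S,N}(\xi,r,a)$ with $2\leq N\leq M+1$, and let $|d|_{\BD_S}<\infty$. Define
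\begin{equation}\label{Equ:Update}
\begin{gathered}
\xi^+=F_S\eta^\emptyset+d\;,\qquad r^+=\max\{r,|d|_{\BD_S}\}\;,\\
a^+=a+\gh\,(r^+-r)\;.
\end{gathered}
\end{equation}
Let $T^{[i]}\triangleq(\eta^{i\sigma})_\sigma$, and truncate $\hat T^{(i)}$ to length $N-1$. Then
\begin{equation}\label{Equ:Candidate}
T^+\triangleq\sum_i\lambda_i(d/r^+)\Bigl(T^{[i]}+(r^+-r)\,\hat T^{(i)}\Bigr)
\end{equation}
belongs to $\CT_{S,N-1}(\xi^+,r^+,a^+)$.
\end{lemma}

\prf The tuples $(T,\xi,r,a)$ that satisfy \eqref{Equ:Plan} form a convex cone. The plan $T^{[i]}$ has the parameters $(F_S\eta^\emptyset+rd^{(i)},r,a)$, and $\hat T^{(i)}$ has $(d^{(i)},1,\gh)$. So the bracket in \eqref{Equ:Candidate} has $(F_S\eta^\emptyset+r^+d^{(i)},r^+,a^+)$. The claim follows from $\sum_i\lambda_i(d/r^+)\,r^+d^{(i)}=d$.\eop

\subsection{Online and Offline Control Law}

There is one \textbf{agent} $(S,s)$ for each cluster $S$ and each integer $s>-M$. It is \emph{active} in the steps $k\geq0$ with $s\leq k<s+M$. It then holds parameters $(\xi_k,r_k,a_k)$ and a plan
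\begin{equation}\label{Equ:AgentProblem}
T_k\in\CT_{S,\,s+M-k}(\xi_k,r_k,a_k)\;,
\end{equation}
whose root is denoted by $\eta^{S,s}_k$. Each agent has a \emph{starting radius} $\rho$.
\begin{itemize}
\item An agent with $s\geq1$ has $\rho=0$. It is created in step $s-1$, with zero parameters and the zero plan of length $M+1$.
\item An agent with $s\leq0$ is created in step $0$, with
\begin{equation}\label{Equ:Init}
\begin{gathered}
\rho=\min\bigl\{1,\|x_{0,S}\|/(\zeta\theta)\bigr\}\;,\\
(\xi_0,r_0,a_0)=\rho\cdot(x_{0,S},1,\theta)\;.
\end{gathered}
\end{equation}
\end{itemize}
From step $k$ to $k+1$, the parameters follow \eqref{Equ:Update} with $d=d_{k,S}$.

In the \textbf{online version}, each active agent selects its plan by any fixed rule that depends only on the data of \eqref{Equ:AgentProblem}. For example, it may minimize a strictly convex cost. In the \textbf{offline version}, it uses \eqref{Equ:Candidate}, so nothing is optimized after step $0$. In that version, the agents with $s\leq0$ start from $\rho$ times the plan of least Euclidean norm in $\CT_{S,M}(x_{0,S},1,\theta)$, truncated to length $s+M$.

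The roots are averaged into $\bar y_k=(\bar x_k,\bar u_k)$. The agents that remain active also provide a prediction $\hat x_{k+1}$:
\begin{subequations}\label{Equ:Average}
\begin{align}
\bar y_{k,v}&\triangleq\frac1M\sum_{s=k-M+1}^{k}\;\sum_{S\ni v}\omega_S\,\eta^{S,s}_{k,v}\;,\\
\hat x_{k+1,v}&\triangleq\frac1M\sum_{s=k-M+2}^{k}\;\sum_{S\ni v}\omega_S\bigl(F_S\eta^{S,s}_k\bigr)_v\;.
\end{align}
\end{subequations}
The \textbf{residuals} are $e_k\triangleq F\bar y_k-\hat x_{k+1}$ for $k\geq0$, $e_{-1}\triangleq x_0-\bar x_0$, and $e_k\triangleq0$ for $k<-1$. The applied input is
\begin{equation}\label{Equ:Law}
u_k=\bar u_k+\sum_{j=0}^{\nu-1}W_j\,e_{k-1-j}\;.
\end{equation}

\subsection{Computational Complexity}\label{Sec:Complexity}

A plan of length $M$ has at most $Mp^{b(M-1)}$ vectors. Each cluster has $M$ active agents and contributes at most $p^b$ programs to \eqref{Equ:GammaHat}. For a single node, the growth $p^M$ is as in Online DRMPC \cite{Sch23}. Here, however, an accuracy $\epsilon\leq\epsilon_0$ calls for $M=\lceil c/\epsilon_0\rceil$, which can be large.

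For a grid, $\ell=\lceil4c/\epsilon_0\rceil$ and $M=\lceil2c/\epsilon_0\rceil$ give $\epsilon\leq\epsilon_0$, with at most $\ell|V|$ clusters. Suppose that $D$, the node dimensions and $p,\kappa,\phi,g,\nu,\varrho$ are bounded. Then each problem has size $\exp(O(\epsilon_0^{-D-1}))$, independently of $|V|$. For fixed $\epsilon_0$, both the design and each time step thus consist of $O(|V|)$ tasks of bounded size. By comparison, the vertex formulation in \cite{Sch23} needs an input sequence for each of the up to $p^{|V|}$ vertices of $\BD$.

\section{System-theoretic Guarantees}\label{Sec:Guarantees}

The proofs bound the levels of the agents directly. They use no Lyapunov function, and hence no assumption on a stage cost. Let $\bar a_k$ be the largest level among the agents active in step $k$.

\subsection{Recursive Feasibility}

\begin{lemma}[residuals]\label{Lem:Residual}
Let Assumptions \ref{Ass:Sets} and \ref{Ass:Deadbeat} hold, and suppose the plans \eqref{Equ:AgentProblem} exist. Then $\|e_{-1}\|\leq\zeta\bar a_0$, and for all $k\geq0$,
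\begin{align}
\|e_k\|&\leq\zeta\,\bar a_k\;,\label{Equ:ResBound}\\
y_k&=\bar y_k+\sum_{j=0}^{\nu-1}\Phi_j\,e_{k-1-j}\;,\label{Equ:Split}\\
|y_k|_\BY&\leq(1+\epsilon)\max_{k-\nu\leq l\leq k}\bar a_l\;.\label{Equ:LevelBound}
\end{align}
\end{lemma}

\prf In \eqref{Equ:Init}, either $\xi_0=x_{0,S}$ or $\|x_{0,S}\|=\zeta a_0$. In both cases $\|x_{0,S}-\xi_0\|\leq\zeta a_0$. Averaging gives the bound on $e_{-1}$.

For $k\geq0$, add and subtract the term $s=k-M+1$ in (\ref{Equ:Average}b). This yields
\begin{equation}\label{Equ:ResFormula}
e_{k,v}=\sum_{w\sim v}F_{vw}\,m_{vw}+\frac1M\sum_{S\ni v}\omega_S\bigl(F_S\eta^{S,k-M+1}_k\bigr)_v\;,
\end{equation}
where
\begin{equation*}
m_{vw}=\frac1M\sum_{s=k-M+1}^k\Bigl(\sum_{S\ni w}\omega_S\eta^{S,s}_{k,w}-\sum_{S\ni v}\omega_S\eta^{S,s}_{k,w}\Bigr)\;.
\end{equation*}
Clusters that contain both $v$ and $w$ cancel in $m_{vw}$. The others have a total weight of at most $2\delta$, by \eqref{Equ:Cover}. Every root has norm at most $\kappa\bar a_k$. Hence the two terms in \eqref{Equ:ResFormula} are bounded by $2\delta\phi\kappa\bar a_k$ and $\phi\kappa\bar a_k/M$, which proves \eqref{Equ:ResBound}.

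Every agent active in step $k+1$ has $\xi_{k+1}=F_S\eta^{S,s}_k+d_{k,S}$, where the root is zero for $s=k+1$. Therefore
\begin{equation}\label{Equ:AvgDynamics}
\bar x_{k+1}=\hat x_{k+1}+d_k\;.
\end{equation}
The input part of \eqref{Equ:Split} is \eqref{Equ:Law}. Its state part holds for $k=0$ by the definition of $e_{-1}$. If \eqref{Equ:Split} holds in step $k$, then
\begin{align*}
x_{k+1}&=F\bar y_k+d_k+\sum_{j=0}^{\nu-1}Z_{j+1}e_{k-1-j}\\
&=\bar x_{k+1}+e_k+\sum_{j=1}^{\nu-1}Z_je_{k-j}\;,
\end{align*}
by \eqref{Equ:AvgDynamics} and $Z_\nu=0$. Since $Z_0=I$, this is the state part in step $k+1$.

Finally, $\bar y_{k,v}$ is a convex combination of points in $\bar a_k\BY_v$. Now \eqref{Equ:LevelBound} follows from \eqref{Equ:Split}, the residual bounds, $|\cdot|_\BY\leq\|\cdot\|$ and $g\zeta=\epsilon$.\eop

The results below assume $\gs\leq\theta$. For every system with $\gs<1$, this holds with $S=V$ and a sufficiently large $M$.

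\begin{theorem}[recursive feasibility]\label{The:Feasibility}
Let Assumptions \ref{Ass:Sets} and \ref{Ass:Deadbeat} hold, and let $\gs\leq\theta$.

(a) For every $x_0\in\CX$ and all disturbances in $\BD$, all problems \eqref{Equ:AgentProblem} are feasible and $y_k\in\BY$ for all $k$. This holds for both versions.

(b) The feasible set contains $\BD$ and $\CC_\theta$, and
\begin{equation}\label{Equ:Region}
\CX\supseteq t\,\CC_1\;,\qquad t=\frac{\theta-\gs}{1-\gs}\geq1-\frac{\epsilon}{1-\gs}\;.
\end{equation}
\end{theorem}

\prf (a) Scaling a plan in $\CT_{S,M}(x_{0,S},1,\theta)$ by $\rho$ and truncating it gives a plan for \eqref{Equ:Init}. Lemma \ref{Lem:Update} then provides plans for all agents in all later steps, whichever plans were selected before.

By \eqref{Equ:Update}, the radius $r_k$ of an agent is the maximum of $\rho$ and the gauges of the disturbances it has read. In particular, $r_k\leq1$. Its level is
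\begin{equation}\label{Equ:Level}
a_k=\theta\rho+\gh\,(r_k-\rho)\leq\theta r_k\;,
\end{equation}
because $\gh\leq\gs\leq\theta$. So $\bar a_k\leq\theta$, and \eqref{Equ:LevelBound} gives $|y_k|_\BY\leq1$.

(b) Convex combinations of the $\hat T^{(i)}$ are plans with parameters $(d,1,\gs)$ for any $d\in\BD_S$. This shows $\BD\subseteq\CX$, and Lemma \ref{Lem:Relax} shows $\CC_\theta\subseteq\CX$. For $x\in\CC_1$, the same lemma gives a plan with parameters $(x_S,1,1)$. Combine it with a plan for $(0,1,\gs)$, using the weights $t$ and $1-t$. The result has parameters $(tx_S,1,\theta)$, so $tx\in\CX$. The bound on $t$ follows from $1-\theta\leq\epsilon$.\eop

Part (a) uses only the condition $\gh\leq\theta$, which can be checked with \eqref{Equ:GammaHat}.

\subsection{Input-to-State Stability}

ISS \cite{JiangWang01} requires a bound on $\|x_k\|$ by a decaying function of $\|x_0\|$ plus a function of the largest past disturbance. The next theorem provides such a bound, because $\|x_k\|\leq\kappa|y_k|_\BY$ and the gauge of the polytope $\BD$ is Lipschitz continuous on $\BD$.

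\begin{theorem}[deadbeat input-to-state stability]\label{The:Stability}
Let Assumptions \ref{Ass:Sets} and \ref{Ass:Deadbeat} hold, and let $\gs\leq\theta$. For both versions, every $x_0\in\CX$ and all disturbances in $\BD$,
\begin{multline}\label{Equ:ISS}
|y_k|_\BY\leq\frac{1+\epsilon}{\zeta}\,\|x_0\|\,\ind{k<L}\\
+(1+\epsilon)\,\gs\max_{k-L\leq j<k}|d_j|_\BD\;.
\end{multline}
The closed loop has memory $L$ and range $R+\varrho+1$.
\end{theorem}

\prf An agent active in step $l$ has $s\geq l-M+1$, so it has read only disturbances $d_j$ with $l-M\leq j<l$. If $l\geq M$, it has $s\geq1$, so $\rho=0$ and it has not read $x_0$. In any case, $\theta\rho\leq\|x_0\|/\zeta$. The equality in \eqref{Equ:Level} thus gives
\begin{equation}\label{Equ:LevelISS}
\bar a_l\leq\frac{\|x_0\|}{\zeta}\,\ind{l<M}+\gh\max_{l-M\leq j<l}|d_j|_\BD\;.
\end{equation}
Inserting this and \eqref{Equ:GammaLower} into \eqref{Equ:LevelBound} proves \eqref{Equ:ISS}.

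The plan of an agent is a function of the data it has read. Both $\bar y_l$ and $e_l$ are functions of the plans active in step $l$. For $k\geq L$, equation \eqref{Equ:Split} involves only steps $l$ with $M\leq k-\nu\leq l\leq k$. So $y_k$ is determined by $d_{k-L},\dots,d_{k-1}$.

An agent reads data only in its own cluster. Hence $\bar y_{l,v}$ depends on nodes within distance $R$ of $v$, and $e_{l,v}$ on nodes within distance $R+1$. The matrices $\Phi_j$ add at most $\varrho$.\eop

By \eqref{Equ:LevelISS}, the internal plans obey an ISS bound as well. By Remark \ref{Rem:Gain}, no controller can replace the gain in \eqref{Equ:ISS} with a number below $\gs$.

\begin{corollary}[approximation of the optimal gain]\label{Cor:Gain}
Under Assumptions \ref{Ass:Sets} and \ref{Ass:Deadbeat}, $\gh\leq\gs\leq(1+\epsilon)\gh$.
\end{corollary}

\prf Start the controller at $x_0=0$, with zero plans. Lemma \ref{Lem:Update}, \eqref{Equ:LevelBound} and \eqref{Equ:LevelISS} do not require $\gs\leq\theta$. They yield the gain $(1+\epsilon)\gh$. Now apply Remark \ref{Rem:Gain} and \eqref{Equ:GammaLower}.\eop

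The offline version also bounds the distance between two trajectories. Let $\Lambda\geq1$ be a Lipschitz constant, on every $\BD_S$, of both the gauge and the vector $(\lambda_i)_i$, the latter measured in the $1$-norm.

\begin{theorem}[incremental stability]\label{The:Incremental}
Let the assumptions of Theorem \ref{The:Stability} hold, and let all $\BY_v$ be polytopes. There is a constant $C$ such that any two trajectories of the offline version with $x_0,x_0'\in\CX$ satisfy
\begin{multline*}
\|y_k-y_k'\|\leq C\,\|x_0-x_0'\|\,\ind{k<L}\\
+4(1+\epsilon)\kappa^2\Lambda^2M\max_{k-L\leq j<k}\|d_j-d_j'\|\;.
\end{multline*}
\end{theorem}

\prf Let $\Delta_d$ be the maximum on the right. Consider an agent that is active in one of the steps $k-\nu,\dots,k$. Up to step $k$, its radii in the two trajectories differ by at most $\Delta\triangleq\Lambda\Delta_d+|\rho-\rho'|$.

Consider one update \eqref{Equ:Candidate}, and call the bracket $U_i$. The entries of $\hat T^{(i)}$, and hence those of $d^{(i)}$, are bounded by $\kappa$ in modulus. With \eqref{Equ:Level}, this gives
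\begin{equation*}
\|U_i\|\leq\kappa r^+\;,\qquad\|U_i-U_i'\|\leq\|T-T'\|+2\kappa\Delta\;.
\end{equation*}
Furthermore, the vector
\begin{equation*}
r^+\Bigl(\frac{d}{r^+}-\frac{d'}{r'^+}\Bigr)=d-d'+(r'^+-r^+)\frac{d'}{r'^+}
\end{equation*}
has norm at most $\Delta_d+\kappa\Delta\leq2\kappa\Delta$. Writing $T^+-T'^+=\sum_i\lambda_i'(U_i-U_i')+\sum_i(\lambda_i-\lambda_i')U_i$ therefore yields
\begin{equation*}
\|T^+-T'^+\|\leq\|T-T'\|+4\kappa^2\Lambda\Delta\;.
\end{equation*}
An agent performs at most $M$ updates. So its plans differ by at most their initial difference plus $4\kappa^2\Lambda M\Delta$.

The expressions (\ref{Equ:Average}a) and \eqref{Equ:ResFormula} are linear in the roots, with norms at most $1$ and $\zeta$. By \eqref{Equ:Split}, $\|y_k-y_k'\|$ is at most $1+\epsilon$ times the largest difference of the plans, plus $g\|e_{-1}-e_{-1}'\|\ind{k<\nu}$.

It remains to bound the differences of $\rho$, $e_{-1}$ and the initial plans. They occur only for $k<L$. The least-norm plan solves a strictly convex quadratic program whose constraints depend affinely on $x_{0,S}$. It is thus continuous and piecewise affine on its polytopic domain \cite{Bemporad02}. All three quantities are hence Lipschitz functions on the bounded set $\CX$.\eop

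\subsection{Systems without a Deadbeat Response}

If the disturbance set contains a ball around the origin, the residual can be returned to the agents as an additional disturbance. A similar device is used for linear responses in \cite{Matni17}. The online version is modified in three places:
\begin{itemize}
\item The agents with $s\leq0$ start from $(x_{0,S},\rho,\theta\rho)$, where $\rho=\min\{1,|x_{0,S}|_{\BD_S}\}$.
\item All agents read $\hat d_k\triangleq x_{k+1}-\hat x_{k+1}$ in place of $d_k$.
\item The input is $u_k=\bar u_k$.
\end{itemize}

\begin{theorem}[exponential stability]\label{The:NoControllability}
Let Assumption \ref{Ass:Sets} hold. In place of Assumption \ref{Ass:Deadbeat}, let $\BB\subseteq g\BD$, and use this $g$ in \eqref{Equ:Parameters}. If $\gs\leq\theta$, then the modified controller has the properties (a) and (b) of Theorem \ref{The:Feasibility}. For every $x_0\in\CX$,
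\begin{equation*}
|y_k|_\BY\leq(1-\theta)^{\lfloor k/M\rfloor}|x_0|_\BD+(1+\epsilon)\,\gs\max_{j<k}|d_j|_\BD\;.
\end{equation*}
\end{theorem}

\prf Initial plans exist by $x_0\in\CX$ if $\rho=1$. If $\rho<1$, take $\rho\sum_i\lambda_i(x_{0,S}/\rho)\hat T^{(i)}$. Lemma \ref{Lem:Update} provides all later plans, since every vector has a finite gauge. The proofs of \eqref{Equ:ResBound}, \eqref{Equ:Level} and Theorem \ref{The:Feasibility}(b) do not use Assumption \ref{Ass:Deadbeat}.

Now $\bar x_0=x_0$, and \eqref{Equ:AvgDynamics} becomes $\bar x_{k+1}=\hat x_{k+1}+\hat d_k=x_{k+1}$. Thus $y_k=\bar y_k$ and $\hat d_k=d_k+e_k$. Consequently,
\begin{equation*}
|y_k|_\BY\leq\bar a_k\;,\qquad|\hat d_k|_\BD\leq|d_k|_\BD+\epsilon\,\bar a_k\;.
\end{equation*}
If $\bar a_j\leq1$ for all $j<k$, then all radii in step $k$ are at most $1+\epsilon$, and \eqref{Equ:Level} gives $\bar a_k\leq1$. This proves $y_k\in\BY$ by induction.

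Let $\mu_k\triangleq\max_{j<k}|d_j|_\BD$. From \eqref{Equ:Level} and $\gh\epsilon\leq\theta\epsilon=1-\theta$,
\begin{equation*}
\bar a_k\leq\theta|x_0|_\BD\ind{k<M}+\gh\mu_k+(1-\theta)\max_{k-M\leq j<k}\bar a_j\;.
\end{equation*}
Since $1+(1-\theta)(1+\epsilon)=1+\epsilon$, induction gives $\bar a_k\leq(1-\theta)^{\lfloor k/M\rfloor}|x_0|_\BD+(1+\epsilon)\gh\mu_k$.\eop

\section{Analytical Examples}\label{Sec:Examples}

The following examples separate Staggered DRMPC from earlier schemes, and they show which of its restrictions are unavoidable.

\subsection{Example System}

For $0<\tau\leq1$, consider a single node with state $(\alpha,\beta,q)$, a scalar input, and
\begin{equation}\label{Equ:Latch}
(\alpha_{k+1},\beta_{k+1})=d_k\;,\qquad q_{k+1}=(1-\tau)q_k+\tau u_k\;.
\end{equation}
The disturbance set has the vertices $(\pm1,0)$ and $(0,\pm1)$. Let $\BH$ be the polytope of all $(\alpha,\beta,q,u)$ with
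\begin{equation*}
|q|\leq1\;,\quad|u|\leq1\;,\quad|2\alpha-u|\leq1\;,\quad|u-q|+2|\beta|\leq2\;,
\end{equation*}
and let $\BY=(1+\epsilon_0)\BH$ with $0\leq\epsilon_0<1$. Since $\frac13\BB\subseteq\BH\subseteq\BB$, rescaling gives $\kappa=3$. The input $u=-(1-\tau)q/\tau$ is a deadbeat response with $\nu=1$ and $g=1/\tau$. With $\phi=1$, this yields $c=3/\tau$.

The nonlinear law
\begin{equation}\label{Equ:LatchLaw}
u=\alpha+(1-|\alpha|)\,q
\end{equation}
keeps the system in $\BH$. Indeed, $|q|\leq1$ implies $|u|\leq1$, $|2\alpha-u|\leq1$ and $|u-q|\leq2|\alpha|\leq2-2|\beta|$. Hence $\gs\leq1/(1+\epsilon_0)$. For $\epsilon_0>0$, Theorems \ref{The:Feasibility} and \ref{The:Stability} therefore apply, with $L=\lceil c/\epsilon_0\rceil+1$.

Conversely, the constraint $y\in\BY$ makes the system behave like a latch:
\begin{equation}\label{Equ:Forced}
\begin{aligned}
\alpha=\pm1\quad&\Longrightarrow\quad1-\epsilon_0\leq\pm u\leq1+\epsilon_0\;,\\
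\beta=1\quad&\Longrightarrow\quad|u-q|\leq2\epsilon_0\;.
\end{aligned}
\end{equation}

\subsection{Comparison with Other RMPC Approaches}

\begin{proposition}[separable policies]\label{Pro:Separable}
Let $\tau=1$ and $\epsilon_0<1/4$ in \eqref{Equ:Latch}. No policy with $u_2=f_0(d_0)+f_1(d_1)$ robustly achieves $y_1,y_2\in\BY$, from any initial state.
\end{proposition}

\prf Let $h=f_0(1,0)-f_0(-1,0)$, and recall that $q_2=u_1$. For $d_1=(0,1)$, \eqref{Equ:Forced} gives $h\geq2(1-\epsilon_0)-4\epsilon_0$. For $d_1=(1,0)$, it gives $h\leq2\epsilon_0$. Together, $2\leq8\epsilon_0$, which is a contradiction.\eop

For $\epsilon_0=1/5$, the policy classes of \cite{Sch23,Sch25,Goulart06,Rakovic12} are thus infeasible for every horizon $N\geq3$. Staggered DRMPC with $M=15$ is feasible on all of $\BD$.

The example can be put in the exact format of \cite{Sch23}. Append the state $o_{k+1}=(\alpha_k,\beta_k,q_k)$, impose $(o,q)\in\frac65\BH$, and bound $|\alpha|,|\beta|,|u|$ by $\frac65$. Add two inputs of modulus at most $0.01$ to the updates of $\alpha$ and $\beta$, which makes the system controllable. Then $\gs\leq5/6$ still holds. The last inequality of the proof becomes $2\leq8\epsilon_0+0.1$, which is still false.

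\begin{proposition}[static feedback]\label{Pro:Static}
The system $x_{k+1}=x_k/2+u_k+d_k$ with $|x|\leq3$, $|u|\leq1/4$ and $|d|\leq1$ has $\gs\leq2/3$. Yet no law $u_k=\pi_k(x_k)$ with values in $[-\frac14,\frac14]$ has a finite memory.
\end{proposition}

\prf From $|x_0|\leq1$, the input $u=0$ keeps $|x_k|\leq2$, so $\gs\leq2/3$. Let $f_k(x)=x/2+\pi_k(x)$. Then $f_k(x)=f_k(x')$ implies $|x-x'|\leq1$.

For any $z<z'$, there is a $d\in[-1,1]$ with $f_k(z+d)\neq f_k(z'+d)$. Otherwise, $f_k(x)=f_k(x+h)$ would hold on $[z-1,z+1]$ with $h=z'-z$. Then $f_k(z-1)=f_k(z-1+jh)$ for $j=\lfloor2/h\rfloor+1$, although $jh>2$.

Start two trajectories at the origin with $d_0=\pm1$. Their values of $f_1(x_1)$ differ. By the preceding argument, common disturbances $d_1,d_2,\dots$ keep their values of $f_k(x_k)$ distinct. Hence their states differ for all $k\geq1$.\eop

The DRMPC problem of \cite{Sch23} is feasible for this plant at the origin, with $M=N=2$. Its control law is static, so its closed loop is not deadbeat.

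\subsection{Limits on Memory, Range and Complexity}

\begin{theorem}[necessary memory and range]\label{The:Lower}
(a) If a controller for \eqref{Equ:Latch} satisfies the constraints from $x_0=0$ and has memory $L$, then
\begin{equation*}
6\,\epsilon_0L\geq c\,(1-\epsilon_0)\;.
\end{equation*}
(b) For every $0\leq\epsilon_0<1$ and every integer $R'\geq0$, there is a system on a path with $c=6$, $\nu=2$, $\varrho=0$ and $\gs\leq1/(1+\epsilon_0)$ that has the following property. A controller with range $R'$ can satisfy its constraints from $x_0=0$ only if $\epsilon_0\geq1/(2R'+3)$.
\end{theorem}

\prf (a) Consider two trajectories, with $d_j=(\pm1,0)$ for $j<K$ and $d_j=(0,1)$ for $j\geq K$. By \eqref{Equ:Forced},
\begin{equation*}
\pm q_{K+1}\geq1-\epsilon_0-2(1-\tau)^K\;,
\end{equation*}
and $|q_{k+1}-q_k|\leq2\tau\epsilon_0$ for $k>K$. Both trajectories have the same $q_{K+L}$, so $\pm q_{K+L}\leq0$ holds in one of them. Letting $K\to\infty$ gives $1-\epsilon_0\leq2\tau\epsilon_0L$, where $\tau=3/c$.

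(b) Take the nodes $v=1,\dots,R'+2$, with dynamics
\begin{equation*}
(\alpha_v,\beta_v)^+=d_v\;,\qquad o_v^+=(\alpha_v,\beta_v,u_{v-1},u_v)\;.
\end{equation*}
Here $d_v$ is as in \eqref{Equ:Latch}, and $u_{v-1}$ is replaced by zero for $v=1$. Impose $o_v\in(1+\epsilon_0)\BH$ and $|\alpha_v|,|\beta_v|,|u_v|\leq1+\epsilon_0$. The matrix $A$ is block diagonal with $A^2=0$. So zero inputs give $g=2$, while $\phi=1$ and $\kappa=3$. Applying \eqref{Equ:LatchLaw} along the path, with $q=u_{v-1}$, shows $\gs\leq1/(1+\epsilon_0)$.

Let $d_{0,1}=(\pm1,0)$, and let $d_{0,v}=(0,1)$ for $v>1$. By \eqref{Equ:Forced}, $\pm u_{1,R'+2}\geq1-\epsilon_0-2\epsilon_0(R'+1)$. This input does not depend on $d_{0,1}$, so the right-hand side cannot be positive.\eop

On \eqref{Equ:Latch}, the memory of Staggered DRMPC is hence optimal up to a factor that tends to $6$ as $\epsilon_0\to0$, for every $c\geq3$. For $\epsilon_0=0$, no finite memory is possible at all. By \eqref{Equ:Grid}, the range on paths has the optimal order $1/\epsilon_0$.

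Finally, the linear effort in Section \ref{Sec:Complexity} cannot extend to all sparse networks unless P$=$NP, in view of Corollary \ref{Cor:Gain}. Two known facts are used. First, there is an $\epsilon_1>0$ such that it is NP-hard to approximate the maximum cut of a cubic graph within a factor $1+\epsilon_1$ \cite{AliKann00}. Second, there is an $h_0>0$ such that a graph of bounded degree can be constructed on any node set $V$, in polynomial time, in which at least $h_0\min\{|Q|,|V\setminus Q|\}$ edges leave every $Q\subseteq V$ \cite{Dinur07}.

\begin{proposition}[general networks]\label{Pro:Hard}
It is NP-hard to approximate $\gs$ within a factor $1+\epsilon_1$. This holds even if the degree, the node dimensions and $p,\kappa,\phi,g,\nu,\varrho$ are bounded by absolute constants.
\end{proposition}

\prf Let $H$ be a cubic graph on $V$, and let $\chi\geq1/2$ be the largest fraction of its edges in a cut. The network is the union of $H$ and an expander on $V$ as above. The inputs are flows $f$ on the oriented expander edges, each assigned to its tail, with net outflow $(\operatorname{div}f)_v$. For the three neighbors $w$ of $v$ in $H$, let
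\begin{equation*}
\alpha_v^+=d_v\;,\quad o_{vw}^+=\frac{\alpha_v-\alpha_w}{6}\;,\quad q_v^+=\frac{2}{h_0}(\operatorname{div}f)_v\;,
\end{equation*}
with $|d_v|\leq1$. The constraints are $\|f\|\leq1$, $|\alpha_v|\leq2$, $|q_v|\leq2$ and $\sum_w|o_{vw}|-q_v\leq1$. Since $A^2=0$, all listed constants are bounded.

For $\alpha\in[-1,1]^V$, the loads $z_v=\sum_w|\alpha_v-\alpha_w|/6$ lie in $[0,1]$. Their mean $\bar z$ is convex in $\alpha$, and at each vertex of the cube it equals the fraction of edges cut. So its maximum is $\chi$. Since $\sum_vq_v^+=0$, averaging the last constraint shows $\gs\geq\chi$.

Conversely, $|\sum_{v\in Q}(z_v-\bar z)|\leq\min\{|Q|,|V\setminus Q|\}$ for every $Q$. By the max-flow min-cut theorem, a flow with $\|f\|\leq1/2$ achieves $q_v^+=z_v-\bar z$. Using it in every step gives $|y_k|_\BY\leq\max\{1/2,\chi\}$ from every $x_0\in\BD$. Thus $\gs=\chi$.\eop

\section{Conclusion}

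The recursive feasibility and ISS guarantees of DRMPC have been strengthened for null-controllable linear systems with polytopic disturbances, compact convex constraints around the origin, and a margin. Without any invariant set, one controller comes arbitrarily close to both the maximal region of attraction and the optimal ISS gain, and its closed loop is exactly deadbeat. The required memory is optimal in the worst case, up to a constant factor. On grids with uniform local bounds and local deadbeat responses, the effort at a fixed accuracy is linear in the number of subsystems.

The contribution is theoretical. The scenario trees are very large at high accuracy, and no claim is made about the closed-loop stage cost. It also remains open whether the incremental gain in Theorem \ref{The:Incremental} has to grow with $M$.

\end{document}
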